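\documentclass[10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Maximum Matrix Contraction problem is NP-hard to approximate within $n^{1/2-\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The {\it Maximum Matrix Contraction problem} asks to merge consecutive lines and columns of a binary matrix, without superposing two ones, so as to create as many neighboring pairs of ones as possible. Watel and Poirion proved that it is NP-complete and has a $2\sqrt n$-approximation, where $n$ is the number of ones, and asked whether a constant ratio is possible. We prove that, for every fixed $\varepsilon>0$, no polynomial-time algorithm has ratio $n^{1/2-\varepsilon}$ unless P = NP. Under this assumption, the exponent $1/2$ is therefore optimal.
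\end{abstract}

\section{Introduction}

Consider a binary matrix with $n$ ones. A contraction replaces two consecutive lines, or two consecutive columns, by their sum, and it is permitted as long as the matrix stays binary. The goal is to maximize the density, which is the number of pairs of ones that touch horizontally, vertically or diagonally. For instance, contracting lines 1 and 2, then columns 2 and 3, raises the density from 1 to 3 below.
$$
\begin{pmatrix}1&0&0\\0&0&1\\0&1&0\end{pmatrix}\longrightarrow
\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix}\longrightarrow
\begin{pmatrix}1&1\\0&1\end{pmatrix}
$$

\paragraph{Motivation.}
Watel and Poirion \cite{WP} introduced this problem, called MMC, for the design of wind farms. They proved its NP-completeness by a reduction from Maximum Clique, and showed that any solution which cannot be contracted further is a $2\sqrt n$-approximation. The gap of their reduction tends to 1. They left two opposite possibilities open: a constant ratio or even an approximation scheme, and hardness within $n^{1/2-\varepsilon}$. We know of no later progress on this question.

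\paragraph{Contributions.}
We show that the second possibility holds. For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish matrices of optimal density at least $n^{1-\varepsilon}$ from matrices of optimal density at most $n^{1/2+\varepsilon}$. The reduction is deterministic.

There are two difficulties. Firstly, two ones that are placed to forbid a contraction can themselves be made neighbors, so a matrix with many constraints tends to have a dense solution. We spread the constraints over several scales, in such a way that respecting one scale leaves little to gain from the next.

Secondly, lines and columns are chosen separately, so the natural starting point is a biclique problem rather than Maximum Clique. The published polynomial gaps for bicliques that we know of rest on assumptions stronger than P $\neq$ NP \cite{Khot,BGHKK,Man}. We therefore prove in full the bipartite gap that the reduction needs. The ideas borrowed for this are credited where they are used.

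Section~\ref{sec:def} contains the definitions. Section~\ref{sec:complexity} establishes the auxiliary gap on bipartite graphs. Section~\ref{sec:approx} proves the result on MMC. It uses only Lemma~\ref{lem:poly} from Section~\ref{sec:complexity} and can be read first.

\section{Problem definition}
\label{sec:def}

We describe contractions by partitions, which is equivalent to the matrix products of \cite{WP}.

\begin{definition}
A \emph{contraction} of a binary matrix $M$ partitions its lines into intervals, and its columns into intervals. These intervals are called \emph{groups}. The contracted matrix is obtained by summing the lines of each group and the columns of each group. The contraction is \emph{valid} if this matrix is binary. Its \emph{density} is then the number of unordered pairs of ones whose line indices differ by at most 1 and whose column indices differ by at most 1. Such ones are called \emph{neighbors}.
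\end{definition}

\begin{problem}
\emph{Maximum Matrix Contraction} (MMC). Given a binary matrix $M$ with $n$ ones, find a valid contraction of maximum density $\OPT(M)$.
\end{problem}

We reduce from the following problem. It is NP-complete because NAND gates can express any circuit.

\begin{problem}
\emph{NAND satisfiability}. Given a set $\Phi$ of triples of variables, decide whether some assignment $\psi$ with values in $\F_2$ satisfies $\psi(a_1)\psi(a_2)+\psi(a_3)+1=0$ for all $(a_1,a_2,a_3)\in\Phi$.
\end{problem}

\begin{definition}
An \emph{independent pair} of a bipartite graph is a set $A$ of left vertices and a set $B$ of right vertices with no edge between them. The \emph{measure} of $A$ or $B$ is the fraction of its side that it contains.
\end{definition}

\section{Complexity}
\label{sec:complexity}

This section shows that large independent pairs are hard to detect. We encode $\Phi$ by low-degree functions, then by a linear test, and finally by a bipartite graph. Vector spaces are finite and over $\F_2$ unless stated otherwise. Norms of real functions are $L^2$ norms for the uniform probability measure.

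\subsection{Low-degree functions}

The \emph{weight} $|g|$ of a function or vector with values in $\F_2$ is the fraction of its values that equal 1. A function $g:V\to\F_2$ has \emph{degree at most $d$ along} a subspace $U$ if it is a polynomial of degree at most $d$ on each coset of $U$. Equivalently, $\Delta_{\mathbf u}g=0$ for every $\mathbf u=(u_0,\dots,u_d)\in U^{d+1}$, where
$$
\Delta_{\mathbf u}g(x)=\sum_{I\subseteq\{0,\dots,d\}}g(x+u_I),\qquad u_I=\sum_{i\in I}u_i .
$$
A degree bound along a list of subspaces means a bound along each member.

\begin{definition}
A list $\cU$ of subspaces of $V$ is \emph{$\lambda$-spread} if every nonzero linear form vanishes identically on at most a fraction $\lambda$ of its members.
\end{definition}

The list $\{V\}$ is $0$-spread. If $\cU$ and $\cU'$ are $\lambda$-spread in $V$ and $V'$, then the list of all $U\times U'$ is $\lambda$-spread in $V\times V'$. Product spaces always carry this product list.

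A random vector $u$ has \emph{bias} at most $\lambda$ if $|\E(-1)^{z(u)}|\le\lambda$ for every nonzero linear form $z$. This is the case for a uniform vector of a uniform member of a $\lambda$-spread list. The operator $Tg(x)=\E_u\,g(x+u)$ is diagonal in the Fourier basis, so every $g:V\to[0,1]$ of mean $\mu$ then satisfies
\begin{equation}\label{eq:bias}
\langle g,Tg\rangle\le\mu^2+\lambda\mu,\qquad \|Tg\|^2\le\mu^2+\lambda^2\mu .
\end{equation}

\begin{lemma}\label{lem:weight}
If $g\neq0$ has degree at most $d$ along at least half the members of a $\lambda$-spread list, then $|g|\ge2^{-d-1}-\lambda$.
\end{lemma}
\begin{proof}
A nonzero Boolean function of degree at most $d$ has weight at least $2^{-d}$. Hence $Tg(x)\ge2^{-d-1}$ whenever $g(x)=1$, and \eqref{eq:bias} gives $2^{-d-1}|g|\le|g|^2+\lambda|g|$.\qed
\end{proof}

The next lemma analyzes the test of Alon et al.\ \cite{AKKLR} with small-bias directions, an idea of Ben-Sasson et al.\ \cite{BSVW}. The proof is an iterated local correction, in the spirit of \cite{DELLM}.

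\begin{lemma}\label{lem:correct}
Let $q=2^{d+1}$, let $\cU$ be $\lambda$-spread with $\lambda\le1/(8q^2)$, and let $\theta>0$ be small enough in terms of $d$. Suppose that $\Pr[\Delta_{\mathbf u}g(x)\ne0]\le\theta^2$ for uniform $x\in V$, $U\in\cU$ and $\mathbf u\in U^{d+1}$. Then some $g^*$ with $|g+g^*|\le4\theta$ has degree at most $d$ along all but a fraction $q\theta$ of $\cU$.
\end{lemma}
\begin{proof}
Put $\sigma_{\mathbf u}=\Delta_{\mathbf u}g$, and call $\mathbf u$ \emph{good} if $|\sigma_{\mathbf u}|\le\theta$. This has probability at least $1-\theta$. We keep the set of good tuples fixed while we modify $g$. Below, $\mathbf u$ and $\mathbf v$ are independent tuples conditioned on being good. For $I\ne\emptyset$, the vector $v_I$ has bias at most $\lambda'=\lambda+2\theta$. Let $T_I$ be its operator.

Suppose that $|\sigma_{\mathbf u}|\le\rho\le\theta$ for all good $\mathbf u$. Let $r(x)=\Pr_{\mathbf v}[\sigma_{\mathbf v}(x)=1]$, let $B$ be the indicator of $r>1/2$, and let $p(x)=\Pr_{\mathbf v}[\sigma_{\mathbf v}(x)\ne B(x)]$. Note that $|B|\le2\rho$. The equality $\Delta_{\mathbf u}\sigma_{\mathbf v}=\Delta_{\mathbf v}\sigma_{\mathbf u}$ gives two identities over $\F_2$:
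\begin{align*}
\sigma_{\mathbf u}(x)+\sigma_{\mathbf v}(x)&=\sum_{I\ne\emptyset}\big(\sigma_{\mathbf u}(x+v_I)+\sigma_{\mathbf v}(x+u_I)\big),\\
\Delta_{\mathbf u}(g+B)(x)&=\sum_{I\ne\emptyset}\sigma_{\mathbf u}(x+v_I)+\Delta_{\mathbf u}(\sigma_{\mathbf v}+B)(x).
\end{align*}
Set $\beta^2=\rho^2+\lambda'^2\rho$. By the first identity and a union bound,
$$
p=\min(r,1-r)\le 2r(1-r)=\Pr_{\mathbf u,\mathbf v}[\sigma_{\mathbf u}\ne\sigma_{\mathbf v}]\le2\sum_{I\ne\emptyset}T_Ir,
$$
so $\|p\|\le2q\beta$ by \eqref{eq:bias}. Averaging the second identity over $\mathbf v$ gives, over the reals,
$$
\Delta_{\mathbf u}(g+B)(x)\le\sum_{I\ne\emptyset}T_I\sigma_{\mathbf u}(x)+\sum_Ip(x+u_I).
$$
The right side has norm at most $3q^2\beta$. Thus $|\Delta_{\mathbf u}(g+B)|\le9q^4(\theta+\lambda'^2)\rho\le\rho/2$ for every good $\mathbf u$.

Replace $g$ by $g+B$ and repeat, starting from $\rho=\theta$, until $\rho<1/|V|$. The changes have total weight at most $4\theta$, and the final function satisfies $\Delta_{\mathbf u}g^*=0$ for every good $\mathbf u$.

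Finally, let $g^*$ have degree greater than $d$ along $U$, and take $\mathbf u\in U^{d+1}$ with $\Delta_{\mathbf u}g^*\ne0$. When the other entries are fixed, the values of $u_i$ for which $\Delta_{\mathbf u}g^*=0$ are the periods of a function, so they form a subspace. Redrawing the entries one by one shows that $\Delta_{\mathbf u}g^*\neq0$ for at least a fraction $1/q$ of $U^{d+1}$. These tuples are not good, so at most a fraction $q\theta$ of $\cU$ is of this kind.\qed
\end{proof}

\subsection{An encoding by determinants}

We need to interpolate $2^m$ values, on a space of dimension $O(m)$, with constant degree along a spread list. Determinants do this because they are affine along matrices of rank one. The search for such an encoding was prompted by Mao's Cayley complexes \cite{Mao}, which also combine polynomial size, short linear dependencies and arbitrarily good expansion. We do not use his construction.

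Given a list $\cU$ and a subspace $S$, let $\mathcal I_d$ be the span of the products $zg$, where $z$ is a linear form vanishing on $S$ and $g$ has degree at most $d$ along $\cU$.

\begin{lemma}\label{lem:det}
Fix $\lambda\in(0,1)$. Given $m$, one can build in time $2^{O(m)}$ a space $H$ of dimension $O(m)$, a $\lambda$-spread list, a subspace $S$ of dimension $m$, and functions $\delta_a:H\to\F_2$, for $a\in S$, of degree at most 1 along the list, such that:
\begin{itemize}
\item on $S$, the function $\delta_a$ is the indicator of $a$;
\item $\sum_a\delta_a=1$ on $H$;
\item $\delta_a\delta_{a'}\in\mathcal I_3$ whenever $a\ne a'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\ell$ be a power of 2 with $4/(\ell-1)\le\lambda$, and let $Q=\ell^2$. The $i$-th curve of the tower of Garcia and Stichtenoth \cite{GS} over $\F_Q$ has genus at most $\ell^i$, a rational point $P_\infty$, and a set of $(\ell-1)\ell^i$ further rational points. A generator matrix for the evaluations at these points of a Riemann--Roch space $\cL(cP_\infty)$ can be computed in polynomial time \cite{Shum}.

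Take the least $i\ge1$ with $\ell^i\ge m$, and $m$ independent functions of $\cL(2\ell^iP_\infty)$. Their values at the points give a list of $O(m)$ vectors $v\in\F_Q^m$ which span $\F_Q^m$. After a change of basis, the list contains the unit vectors. A quadratic form in the $m$ functions lies in $\cL(4\ell^iP_\infty)$. It therefore vanishes either on all the vectors $v$ or on at most a fraction $4/(\ell-1)$ of them.

Let $H$ be the $\F_Q$-span of the matrices $vv^T$, viewed over $\F_2$, with the list of subspaces $\F_Q\,vv^T$. A nonzero $\F_2$-linear form on $H$ is the field trace of a nonzero $\F_Q$-linear form $z$. It vanishes on $\F_Q\,vv^T$ exactly when the quadratic form $z(vv^T)$ is zero. So the list is $\lambda$-spread.

Let $S\subseteq H$ be the set of diagonal matrices with entries in $\F_2$. Fix an $\F_2$-linear map $\tau:\F_Q\to\F_2$ with $\tau(1)=1$, and put
$$
\delta_a(x)=\tau\big(\det(x+a+\mathrm{Id})\big).
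$$
Every minor of $x+a+\mathrm{Id}+c\,vv^T$ is affine in $c\in\F_Q$, which gives the degree bound. The values on $S$ are immediate. A determinant is affine in each diagonal entry. In characteristic 2, summing over $a$ thus extracts the coefficient of the product of all diagonal entries, which is 1.

Let $a_{jj}\ne a'_{jj}$. Line $j$ of $x$ is $\tau(x_{jj})$ times the $j$-th unit vector, plus an $\F_2$-linear function of $x$ that vanishes on $S$. Expand both determinants along line $j$, and write this linear function in a basis of $\F_Q$ over $\F_2$. With $y=\tau(x_{jj})+a_{jj}+1$, we obtain
$$
\delta_a=yg+\iota,\qquad\delta_{a'}=(y+1)g'+\iota',
$$
where $g,g'$ have degree at most 1 and $\iota,\iota'\in\mathcal I_1$. Since $y(y+1)=0$, we get $\delta_a\delta_{a'}=\iota\delta_{a'}+yg\iota'\in\mathcal I_3$.\qed
\end{proof}

Take $m$ logarithmic in the size of $\Phi$ and identify the variables of $\Phi$ with elements of $S$. Let $Z:H^3\to W=H^3/S^3$ be the quotient map. Let $V=H^3\times W$, where $W$ carries the list $\{W\}$. This space has polynomial size. For $y=(y_1,y_2,y_3)\in H^3$, put
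$$
\varphi(y)=\sum_{(a_1,a_2,a_3)\in\Phi}\delta_{a_1}(y_1)\delta_{a_2}(y_2)\delta_{a_3}(y_3).
$$
Two functions $F:H\to\F_2$ and $G:V\to\F_2$ define five bits at each $v=(y,w)\in V$:
$$
B_i(v)=F(y_i)\ \ (i=1,2,3),\qquad B_4(v)=G(y,w),\qquad B_5(v)=G(y,w+Z(y)).
$$
We consider the identity
\begin{equation}\label{eq:id}
B_4+B_5+\varphi\cdot(B_1B_2+B_3+1)=0 .
\end{equation}
It is a certificate of vanishing on $S^3$, of the kind used in \cite{BS,ABSSW}.

\begin{lemma}\label{lem:id}
If some $F$ and $G$ satisfy \eqref{eq:id} on all of $V$, then $\Phi$ is satisfiable. If $\Phi$ is satisfiable, such $F$ and $G$ exist with degree at most 7 along the lists of $H$ and $V$.
\end{lemma}
\begin{proof}
At $y\in\Phi\subseteq S^3$ we have $Z(y)=0$ and $\varphi(y)=1$. So \eqref{eq:id} implies that $F|_S$ satisfies $\Phi$.

Conversely, let $\psi:S\to\F_2$ satisfy $\Phi$, and let $F=\sum_a\psi(a)\delta_a$. Then $\delta_a\cdot(F+\psi(a))=\sum_{a'\ne a}(\psi(a')+\psi(a))\delta_a\delta_{a'}\in\mathcal I_3$. For $(a_1,a_2,a_3)\in\Phi$ we have
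$$
B_1B_2+B_3+1=(B_1+\psi(a_1))B_2+\psi(a_1)(B_2+\psi(a_2))+(B_3+\psi(a_3)).
$$
Multiply by $\prod_i\delta_{a_i}(y_i)$ and sum over $\Phi$. This shows that $\varphi\cdot(B_1B_2+B_3+1)$ lies in $\mathcal I_6$ for the subspace $S^3$ of $H^3$. In a basis of $W$, it can thus be written $\sum_lZ_l(y)g_l(y)$, with each $g_l$ of degree at most 6. Take $G(y,w)=\sum_lw_lg_l(y)$.\qed
\end{proof}

\subsection{A linear test}

A \emph{$b$-query test} on a space $X$ is a list of equations $\sum_{a=0}^{b-1}\kappa_a\pi(y_a)=0$ in an unknown $\pi:X\to\F_2$, with $\kappa_a\in\F_2$ and $y_a\in X$. We require that, in a uniformly chosen equation, each $y_a$ be uniform in $X$.

The next lemma turns satisfiability into the existence of a light nonzero solution. The use of symmetric matrices with a prescribed diagonal, followed by tensor powers, is taken from the reduction of Austrin and Khot \cite{AK} for the minimum distance of codes.

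\begin{lemma}\label{lem:test}
There is an absolute constant $b$ with the following property. Fix an integer $e\ge1$ and $0<\lambda\le2^{-33}$. From $\Phi$ one can build in polynomial time a space $X$, a $\lambda$-spread list $\cU$ and a $b$-query test such that:
\begin{enumerate}
\item if $\Phi$ is satisfiable, some $\pi$ of weight $4^{-e}$ and of degree at most $16e$ along $\cU$ satisfies every equation;
\item for every $\delta>0$ there is $\nu>0$, independent of $\Phi$, such that if $\Phi$ is unsatisfiable, every $\pi$ that fails the test with probability at most $\nu$ has weight at most $\delta$ or at least $3^{-e}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with $e=1$. Let $s=2^{40}$. For $x=(v_1,\dots,v_s)\in V^s$, let $B(x)\in\F_2^{5s+1}$ consist of a 1 followed by the bits $B_i(v_l)$. Each entry of $B(x)B(x)^T$ is the value of a \emph{table} at an \emph{address}, which is a surjective linear function of $x$. The tables are:
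\begin{itemize}
\item the constant 1, a table on the zero space, for the first entry;
\item $F$ and $G$, for the rest of the first line, of the first column and of the diagonal;
\item $v\mapsto B_i(v)B_j(v)$ for $i<j$, at the addresses $v_l$;
\item $(v,v')\mapsto B_i(v)B_j(v')$ for all $i,j$, at the addresses $(v_l,v_{l'})$ with $l<l'$.
\end{itemize}
If the tables are replaced by arbitrary functions on the same domains, the same rule still gives a symmetric matrix whose diagonal equals its first line.

Let $X_1=V^s\times\F_2^{5s+1}\times\F_2^{5s+1}$, where each of the last two factors carries the list consisting of itself. For $\pi:X_1\to\F_2$, let $Y(x)$ be the matrix with entries $\pi(x,\mathbf e_p,\mathbf e_q)$, the $\mathbf e_p$ being the unit vectors. For each table, fix one entry that uses it. To \emph{read} the table at $z$, draw $x$ uniformly among the points where this entry has address $z$, and return this entry of $Y(x)$. The test chooses uniformly one of the following checks, and performs it at random arguments.
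\begin{enumerate}
\item[(a)] Check that $\pi(x,\xi,\xi')=\xi^TY(x)\xi'$.
\item[(b)] For one entry, compare its value in $Y(x)$ with an independent read of its table at its address.
\item[(c)] For one table, perform the test of Lemma~\ref{lem:correct} with $d=14$, using reads.
\item[(d)] For one $l$, check \eqref{eq:id} at $v_l$, with $B_4$, $B_5$, $B_1B_2$, $B_3$ and 1 replaced by the corresponding entries of $Y(x)$.
\end{enumerate}
Each check is a homogeneous linear equation on at most $b$ points, for an absolute constant $b$, and the $V^s$-component of each point is uniform. Pad it to exactly $b$ points, using uniform points with zero coefficients. Then redraw the last two components of all $b$ points independently and uniformly. Keep the equation if none has changed, and otherwise set all its coefficients to zero. The points are now uniform, and the failure probability has been multiplied by a positive constant.

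If $\Phi$ is satisfiable, take $F$ and $G$ from Lemma~\ref{lem:id}, and let $\pi=\langle\xi,B(x)\rangle\langle\xi',B(x)\rangle$. The map $(y,w)\mapsto(y,w+Z(y))$ preserves every member of the list of $V$, so all tables have degree at most 14. Thus $\pi$ passes every check, has degree at most 16 and has weight $1/4$.

Now let $\Phi$ be unsatisfiable. We write $o(1)$ for quantities that tend to 0 with the failure probability of $\pi$, uniformly in $\Phi$. Define each table at $z$ as the majority value of its reads at $z$. By (b), each entry of $Y(x)$ agrees with its table except with probability $o(1)$. By (c) and Lemma~\ref{lem:correct}, we may change a fraction $o(1)$ of each table so that it has degree at most 14 along all but a fraction $o(1)$ of its list. Let $Y^*(x)$ be the matrix given by these corrected tables. Then $Y^*(x)=Y(x)$ except with probability $o(1)$. A bilinear form of rank $\rho$ has weight $(1-2^{-\rho})/2$, so (a) gives
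$$
|\pi|=\E_x\big(1-2^{-\operatorname{rank}Y^*(x)}\big)/2\pm o(1).
$$

If all corrected tables are zero, then $|\pi|=o(1)$. Otherwise one of them has weight at least $2^{-33}$, by Lemma~\ref{lem:weight}. Either it is the constant table, or it appears in $Y^*(x)$ at $s/2$ independent uniform addresses. In both cases $\Pr[Y^*(x)=0]\le0.01$.

Let $D$ be the left side of \eqref{eq:id} for the corrected $F$ and $G$. It is nonzero by Lemma~\ref{lem:id}, and it has degree at most $3+28$ along all but a fraction $o(1)$ of the list of $V$. Hence $|D|\ge2^{-33}$. If $Y^*(x)$ has rank one, it is $uu^T$ for some $u\ne0$. As its diagonal equals its first line, $u$ starts with 1. So $u$ is the vector $B(x)$ of the corrected $F$ and $G$. If $Y^*(x)$ also satisfies (d) for all $l$, then $D(v_1)=\dots=D(v_s)=0$, which has probability at most $0.01$. The rank is therefore at least 2 with probability at least $0.98-o(1)$, and $|\pi|\ge0.98\cdot\frac38-o(1)\ge0.36$.

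For general $e$, let $X=X_1^e$. The test picks one factor at random, fixes the others uniformly, and applies the test above. In the satisfiable case, the product $\pi(x_1)\cdots\pi(x_e)$ proves item~1.

For item~2, we show by induction on $e$ that, for each fixed $\delta$, the inequality $|\pi|>\delta$ implies $|\pi|\ge0.36^e-o(1)$. View $\pi$ as an array whose lines are functions on $X_1^{e-1}$ and whose columns are functions on $X_1$. Let $w_1=0.36^{e-1}$ and $w_2=0.36$. By Markov's inequality and induction, all but a fraction $o(1)$ of the lines either have weight $o(1)$ or are \emph{large}, with weight at least $w_1-o(1)$. The same holds for the columns with $w_2$. Let $\rho_1$ and $\rho_2$ be the fractions of large lines and large columns. Up to a weight $o(1)$, the support of $\pi$ lies at their crossings, so
$$
\rho_1w_1-o(1)\le|\pi|\le\rho_1\rho_2+o(1).
$$
As $\rho_1\ge\delta-o(1)$, it follows that $\rho_2\ge w_1-o(1)$. Therefore $|\pi|\ge\rho_2w_2-o(1)\ge w_1w_2-o(1)$. Since $0.36>1/3$, this proves item~2.\qed
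\end{proof}

\subsection{A constant gap}

We now build a random $k$-tuple of queries that rarely falls inside any set of probability at most $1/2$, unless $\Phi$ is satisfiable. This plan, and the passage from there to bicliques, follow Khot \cite{Khot} and Manurangsi \cite{Man}. Several tests are combined by a direct sum, as in Chan \cite{Chan}. A query forgets the order of its coordinates and those it does not use, a device of Raghavendra, Steurer and Tulsiani \cite{RST}. Inequality \eqref{eq:hw} is the argument of H{\aa}stad and Wigderson \cite{HW}.

\begin{lemma}\label{lem:const}
For every integer $K\ge1$ there are $c\in(0,1/2]$ and a polynomial-time reduction from $\Phi$ to a bipartite graph with equal sides, with the following properties. If $\Phi$ is satisfiable, some independent pair has both measures at least $c$. Otherwise, every independent pair has a side of measure less than $c^K$.
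\end{lemma}
\begin{proof}
\emph{Parameters.} Choose $e$ with $10(3/4)^e\le1/(8K)$. Put $\eta=4^{-e}$, $w=3^{-e}$ and $d=16e$. Let $\Omega=(\F_2^h)^{b+1}$ and $k=|\Omega|$. An \emph{axis} in direction $a$ is a subset of $\Omega$ obtained by letting coordinate $a$ range over $\F_2^h$ and fixing the others. Let $\cP\subseteq\F_2^\Omega$ be spanned by the functions that are supported on an axis and have degree at most $d$ on it. Then $\dim\cP\le(b+1)(h+1)^d2^{-h}k$. Choose $h$ so that $1+\dim\cP\le k/(4K)$ and $k\ge6$. Put
$$
c=2^{-k/(2K)},\qquad\gamma=2^{-k}/k,\qquad L=2^{4/\gamma^2},\qquad n_0=10k/w.
$$
Choose positive rationals $\delta\le w$ and $\lambda\le2^{-33}$ such that
\begin{equation}\label{eq:param}
k^3L^2(\delta/\gamma^2+4\lambda)\le2^{-k},\qquad2^k\sqrt{5\lambda}\le2^{-k}.
\end{equation}
Apply Lemma~\ref{lem:test}, and let $\nu$ correspond to $\delta/2$. Finally, take a large constant $m$, and then a large constant multiple $t$ of $m$, with $t\ge n_0/\lambda$. None of these numbers depends on $\Phi$.

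\smallskip
\emph{Construction.} Let $\cC_0\subseteq\F_2^\Omega$ be spanned by the indicators of the axes in directions $b$ and $b+1$. An \emph{atom} consists of points $(x^j)_{j\in\Omega}$ of $X$ and a subspace $\cC$ with $\cC_0\subseteq\cC\subseteq\F_2^\Omega$. A random atom has one of four types.
\begin{itemize}
\item \emph{Equality}, with probability $\lambda$. All $x^j$ equal one uniform point, and $\cC$ is spanned by the indicators of all axes.
\item \emph{Test}, with probability $\lambda$. Draw an equation $\sum_a\kappa_a\pi(y_a)=0$ of the test and a uniform $j^*\in\Omega$. If, among the first $b-1$ coordinates, $j$ differs from $j^*$ exactly in coordinate $a$, put $x^j=y_a$. Put $x^j=y_0$ for all other $j$. Let $u_0$ be the indicator of $j^*$. For $1\le a<b$, let $u_a$ be the indicator of the axis in direction $a$ through $j^*$, with $j^*$ removed. The space $\cC$ is spanned by $\cC_0$ and $\sum_a\kappa_au_a$.
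\item \emph{Noise}, with probability $n_0/t$. All $x^j$ equal one uniform point, and $\cC=\F_2^\Omega$.
\item \emph{Mixing}, otherwise. Draw uniformly $y\in X$, $U\in\cU$ and a linear map $\ell:\Omega\to U$. Put $x^j=y+\ell(j)$ and $\cC=\cC_0$.
\end{itemize}
Draw $t$ independent atoms $((x_i^j)_j,\cC_i)$, and then independent uniform vectors $(\zeta_i^j)_j\in\cC_i$. Write $\mathbf x^j=(x_i^j)_{i\le t}$ and $\zeta^j=(\zeta_i^j)_{i\le t}$. The \emph{query} $z^j$ is the multiset of the points $x_i^j$ with $\zeta_i^j=1$.

Each side of the graph lists the outcomes of this experiment, with multiplicities proportional to their probabilities. The experiment makes a bounded number of choices, and their probabilities have a common denominator of polynomial size. So the graph has polynomial size. A left outcome and a right outcome are adjacent if some multiset is a query of both.

For each type, every $x^j$ is uniform. Hence $(\mathbf x^j,\zeta^j)$ is uniform in $X^t\times\F_2^t$ and independent of the types, and all queries have the same distribution. In a mixing atom, $x^j+x^{j'}$ has bias at most $\lambda$ for $j\ne j'$, and is independent of $x^j$. The other types have total probability at most $3\lambda$. So the conditional expectation operator from $x^j$ to $x^{j'}$ has norm at most $4\lambda$ on functions of mean zero. This bound is preserved by tensor products. Thus, for every real function $p$ on $X^t$ and $j\ne j'$,
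\begin{equation}\label{eq:mix}
\E[p(\mathbf x^j)p(\mathbf x^{j'})]\le(\E p)^2+4\lambda\|p\|^2 .
\end{equation}
This remains true if, in some atoms, the $k$ points are replaced by independent uniform points.

\smallskip
\emph{The satisfiable case.} Take $\pi$ from Lemma~\ref{lem:test}, and let $\pi(z)\in\F_2$ be its sum over a multiset $z$. In an atom that is not of noise type, $(\zeta^j\pi(x^j))_j\in\cP$ for every $\zeta\in\cC$. If $\zeta$ is one of the axis indicators that generate $\cC$, this follows from the degree bound. For the extra generator of a test atom, the equation of the test gives
$$
\sum_{a\ge0}\kappa_a\pi(y_a)u_a=\sum_{a\ge1}\kappa_a\pi(y_a)(u_a+u_0),
$$
which is a sum of axis indicators.

Consider the event that $\pi$ is 0 at the point of every noise atom, and 1 at the point of some equality atom. For large $t$, its probability is at least
$$
(1-\eta n_0/t)^t-(1-\lambda\eta)^t\ge\tfrac12\exp(-\eta n_0)\ge\tfrac12\,2^{-k/(4K)}.
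$$
Given such atoms, $(\pi(z^j))_j$ is a linear function of the vectors $\zeta_i$. It is thus uniform in a subspace of $\cP$, and this subspace contains the all-ones vector. So the outcomes with all $\pi(z^j)=0$, and the outcomes with all $\pi(z^j)=1$, both have measure at least $2^{-1-k/(4K)-\dim\cP}\ge c$. They form an independent pair.

\smallskip
\emph{The unsatisfiable case.} The two sides of an independent pair use disjoint sets of queries. One of these sets has probability $\mu\le1/2$ under the distribution of a query. Let $f$ be its indicator. It suffices to prove that
\begin{equation}\label{eq:goal}
\E\prod_jf(z^j)\le7\cdot2^{-k},
\end{equation}
since $7\cdot2^{-k}<2^{-k/2}=c^K$.

For a tuple $\mathbf x$ of points of $X$, of any length, and a binary vector $\zeta$ of the same length, let $f_{\mathbf x}(\zeta)$ be the value of $f$ on the multiset $\{x_i:\zeta_i=1\}$. Let $\hat f_{\mathbf x}(\alpha)=\E_\zeta f_{\mathbf x}(\zeta)(-1)^{\langle\alpha,\zeta\rangle}$. For $\mathbf x\in X^t$, call $\alpha$ \emph{heavy} if $|\hat f_{\mathbf x}(\alpha)|\ge\gamma$. By Parseval's identity there are at most $\gamma^{-2}$ heavy vectors, so their span $\Gamma(\mathbf x)$ has at most $L$ elements.

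Given the atoms, call a tuple $(\alpha^j)_{j\in\Omega}$ of vectors of $\F_2^t$ \emph{orthogonal} if $(\alpha_i^j)_j\perp\cC_i$ for all $i$. Let $\mathcal A$ be the space of orthogonal tuples with $\alpha^j\in\Gamma(\mathbf x^j)$ for all $j$. We define three events.
\begin{itemize}
\item $\cE_1$: for some $j$, a heavy vector for $\mathbf x^j$ has weight greater than $w/2$ and is zero at all noise atoms.
\item $\cE_2$: some tuple of $\mathcal A$ has a member with weight in $(\delta,w/2]$.
\item $\cE_3$: some nonzero tuple of $\mathcal A$ has all its weights at most $\delta/\gamma^2$.
\end{itemize}
Steps 1 to 3 show that each has probability at most $2^{-k}$. Steps 4 and 5 deduce \eqref{eq:goal}.

\smallskip
\emph{Step 1.} As $\mathbf x^j$ is independent of the types,
$$
\Pr[\cE_1]\le k\gamma^{-2}(1-n_0/t)^{wt/2}\le k^34^k\exp(-5k)\le2^{-k}.
$$

\smallskip
\emph{Step 2.} Say that functions $(\pi_j)_{j\in\Omega}$ from $X$ to $\F_2$ \emph{pass} an atom if $(\pi_j(x^j))_j\perp\cC$. Suppose that they pass a test atom, and also the equality atoms at its points $y_1,\dots,y_{b-1}$. Then $\langle u_a,(\pi_j(y_a))_j\rangle=\pi_{j^*}(y_a)$ for every $a$, so $\pi_{j^*}$ satisfies the equation of that atom. Let $\nu'=\lambda\nu/(k+b)$. If the functions fail a random atom with probability at most $\nu'$, it follows that each $\pi_j$ fails the test with probability at most $(k+b)\nu'/\lambda=\nu$. Each $\pi_j$ then has weight at most $\delta/2$ or at least $w$.

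We now extract such functions from $f$. Let $R\subseteq\{1,\dots,t\}$ have $m$ elements, and let $\mathbf x'$ be $\mathbf x$ without the coordinates in $R$. There are at most $4/\gamma^2$ vectors $\beta$ with $|\hat f_{\mathbf x'}(\beta)|\ge\gamma/2$. For each of them, define $\pi_\beta:X\to\F_2$ by
$$
\pi_\beta(y)=1\iff|\hat f_{(\mathbf x',y)}(\beta,1)|>\gamma/2 .
$$
These functions span a space $\cL(\mathbf x')$ with at most $L$ elements.

Let $\mathrm{err}_R(\alpha)$ be the sum of $|\hat f_{\mathbf x}(\alpha+\omega)|$ over the nonzero $\omega$ supported in $R$. Call $R$ \emph{clean} for $\mathbf x$ if $\mathrm{err}_R(\alpha)<\gamma/3$ for every heavy $\alpha$. Deleting a coordinate of $\mathbf x$ amounts to setting that coordinate of $\zeta$ to zero. This sums the Fourier coefficients over that coordinate of $\alpha$. So, if $R$ is clean, $\alpha$ is heavy, $\beta$ is the restriction of $\alpha$ outside $R$ and $i\in R$, then
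$$
|\hat f_{\mathbf x'}(\beta)|>\tfrac{2\gamma}3,\qquad
|\hat f_{(\mathbf x',x_i)}(\beta,\alpha_i)|>\tfrac{2\gamma}3,\qquad
|\hat f_{(\mathbf x',x_i)}(\beta,\alpha_i+1)|<\tfrac\gamma3 .
$$
Thus $\alpha_i=\pi_\beta(x_i)$. By linearity, when $R$ is clean, every $\alpha\in\Gamma(\mathbf x)$ has some $\pi\in\cL(\mathbf x')$ with $\alpha_i=\pi(x_i)$ for all $i\in R$.

Over the parts $R$ of any partition of $\{1,\dots,t\}$ into $m$-sets, the Cauchy--Schwarz inequality and Parseval's identity give $\sum_R\mathrm{err}_R(\alpha)^2\le2^m$. Hence at most $9\cdot2^m\gamma^{-4}$ parts are not clean for $\mathbf x$. Let $R$ be a uniform part of a uniform partition, independent of the atoms.

Fix atoms in $\cE_2$, a tuple that witnesses this, and its member $\alpha^{j_0}$ with weight in $(\delta,w/2]$. By Chebyshev's inequality, with probability at least
$$
1-9k2^m\gamma^{-4}m/t-4/(\delta^2m)\ge1/2,
$$
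the set $R$ is clean for all $\mathbf x^j$, and the weight of $\alpha^{j_0}$ on $R$ is within $\delta/4$ of $|\alpha^{j_0}|$. In that case, some functions $\pi_j\in\cL((\mathbf x^j)')$ pass all the atoms in $R$, and for some $j$ the vector $(\pi_j(x_i^j))_{i\in R}$ has weight in $[3\delta/4,w/2+\delta/4]$.

To bound the probability of this last event, condition on $R$ and on the atoms outside $R$. This fixes at most $L^k$ candidate tuples of functions, while the $m$ atoms in $R$ are still independent random atoms. A candidate that fails a random atom with probability more than $\nu'$ passes them all with probability at most $(1-\nu')^m$. For any other candidate, each $|\pi_j|$ is at distance at least $\delta/4$ from the interval above, and Chebyshev's inequality applies. For large $m$ we get
$$
\Pr[\cE_2]\le2L^k\big((1-\nu')^m+4k/(\delta^2m)\big)\le2^{-k}.
$$

\smallskip
\emph{Step 3.} Identify vectors with their supports, and write $\#\alpha$ for the size of the support. Let $\Gamma_0(\mathbf x)$ be the set of nonzero vectors of $\Gamma(\mathbf x)$ of weight at most $\delta/\gamma^2$. Put
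$$
p(\mathbf x)=\sum_{\alpha\in\Gamma_0(\mathbf x),\ \alpha_1=1}(\#\alpha)^{-1/2}.
$$
Permuting the coordinates of $\mathbf x$ permutes those of the vectors of $\Gamma_0(\mathbf x)$ in the same way. Averaging over the $t$ coordinates gives $\E p\le L\sqrt{\delta/(\gamma^2t)}$ and, with the Cauchy--Schwarz inequality, $\|p\|^2\le L^2/t$. By the same symmetry and \eqref{eq:mix}, for $j\ne j'$,
$$
\E\sum_{\alpha\in\Gamma_0(\mathbf x^j)}\ \sum_{\alpha'\in\Gamma_0(\mathbf x^{j'})}\frac{\#(\alpha\cap\alpha')}{\sqrt{\#\alpha\,\#\alpha'}}
=t\,\E[p(\mathbf x^j)p(\mathbf x^{j'})]\le L^2(\delta/\gamma^2+4\lambda).
$$
In a tuple witnessing $\cE_3$, let $\alpha^j$ have the largest support. Every $\cC_i$ contains the indicator of an axis through $j$, so each element of $\alpha^j$ belongs to another member of the tuple. Some $j'\neq j$ thus has $\#(\alpha^j\cap\alpha^{j'})\ge\#\alpha^j/k$, and the double sum for $(j,j')$ is at least $1/k$. Markov's inequality, a union bound over the pairs and \eqref{eq:param} give $\Pr[\cE_3]\le2^{-k}$.

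\smallskip
\emph{Step 4.} Fix the atoms. For any functions $g_j:\F_2^t\to[-1,1]$,
\begin{equation}\label{eq:fourier}
\E_\zeta\prod_jg_j(\zeta^j)=\sum_{(\alpha^j)\text{ orthogonal}}\ \prod_j\hat g_j(\alpha^j),
\end{equation}
and, for each $j_0\in\Omega$,
\begin{equation}\label{eq:hw}
\Big|\E_\zeta\prod_jg_j(\zeta^j)\Big|\le\max_\alpha|\hat g_{j_0}(\alpha)|.
\end{equation}
To see \eqref{eq:hw}, draw $u,v\in\F_2^t$ uniformly. Add $u$ to $\zeta^j$ for all $j$ on the axis through $j_0$ in direction $b$, and add $v$ along the axis in direction $b+1$. This preserves the distribution of $\zeta$. The two axes meet only in $j_0$. For fixed $\zeta$, the average therefore has the form $\E_{u,v}\,g_{j_0}(\zeta^{j_0}+u+v)P(u)P'(v)$ with $|P|,|P'|\le1$. Its absolute value is at most $\sum_\alpha|\hat g_{j_0}(\alpha)\hat P(\alpha)\hat P'(\alpha)|\le\max|\hat g_{j_0}|$.

Restricting the Fourier expansion of $f_{\mathbf x^j}$ to a subspace is an averaging operation, so the result has values in $[0,1]$. We make three successive restrictions, changing one index $j$ at a time. First, restrict to $\Gamma(\mathbf x^j)$. Only non-heavy coefficients are removed, so by \eqref{eq:hw} the expectation changes by at most $k\gamma$ in total. Second, restrict to the projection $\Gamma'_j$ of $\mathcal A$ on its $j$-th member. By \eqref{eq:fourier}, nothing changes. Third, restrict to the span $\Gamma''_j$ of the heavy vectors in $\Gamma'_j$. This again costs at most $k\gamma$.

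Suppose that none of the three events occurs. A heavy vector of $\Gamma'_j$ belongs to an orthogonal tuple, so it is zero at all noise atoms. Its weight is at most $w/2$ since $\cE_1$ fails, and then at most $\delta$ since $\cE_2$ fails. All vectors of $\Gamma''_j$ thus have weight at most $\delta/\gamma^2$. Since $\cE_3$ fails, only the zero tuple remains in \eqref{eq:fourier}. With $g(\mathbf x)=\hat f_{\mathbf x}(0)\in[0,1]$, we conclude that
\begin{equation}\label{eq:base}
\E\prod_jf(z^j)\le\E\prod_jg(\mathbf x^j)+2k\gamma+3\cdot2^{-k}=\E\prod_jg(\mathbf x^j)+5\cdot2^{-k}.
\end{equation}

\smallskip
\emph{Step 5.} The function $g$ is symmetric and has mean $\mu$. Let $\E_ig$ be its average over coordinate $i$, and let $D_ig=g-\E_ig$. We use the orthogonal decomposition $g=\sum_{I\subseteq\{1,\dots,t\}}g_I$ on the product space $X^t$ \cite[Chapter~8]{OD}. We have $g=\E_\zeta f^\zeta$, where $f^\zeta(\mathbf x)=f_{\mathbf x}(\zeta)$ depends only on the coordinates in the support of $\zeta$. This support contains $I$ with probability $2^{-\#I}$, so $\|g_I\|^2\le2^{-\#I}\,\E_\zeta\|f^\zeta_I\|^2$. It follows that $\sum_i\|D_ig\|^2=\sum_I\#I\,\|g_I\|^2\le1$. By symmetry, $\|D_ig\|^2\le1/t$.

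Replace the points of the atoms by independent uniform points, one atom at a time. At atom $i$, expand $\prod_j(\E_ig+D_ig)(\mathbf x^j)$ into $2^k$ terms. The term without a factor $D_ig$ is unchanged. Terms with one such factor have mean zero before and after the replacement. The other terms have mean zero after it. Before it, a term with exactly two such factors has mean at most $4\lambda/t$ in absolute value, as one sees by conditioning on the other atoms. For a term with at least three such factors, at indices $j,j',j''$, we use $|D_ig|\le1$ and apply \eqref{eq:mix} to $(D_ig)^2$. The absolute value of its mean is at most
$$
\|D_ig\|\cdot\big(\E[D_ig(\mathbf x^j)^2D_ig(\mathbf x^{j'})^2]\big)^{1/2}\le t^{-1/2}(t^{-2}+4\lambda/t)^{1/2}\le\sqrt{5\lambda}/t .
$$
Summing over the terms and the atoms, and using \eqref{eq:param}, we obtain
$$
\E\prod_jg(\mathbf x^j)\le\mu^k+2^k\sqrt{5\lambda}\le2\cdot2^{-k}.
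$$
Together with \eqref{eq:base}, this proves \eqref{eq:goal}.\qed
\end{proof}

\subsection{A polynomial gap}

We amplify the gap as Zuckerman \cite{Zuc} does for Maximum Clique. We use his strong dispersers in the following form, where the outputs have been truncated to the required length.

\smallskip
\noindent(D) \emph{For every $\sigma>0$ there is $C$ such that, for every fixed $s\in(0,1/2]$, there is $\beta>0$ with the following property. For all large $\ell$ and all $m\le\beta\ell$, there are maps $E_1,\dots,E_D:\F_2^\ell\to\F_2^m$, computable in polynomial time, with $D\le C\ell/\log_2(1/s)$, such that every set $Y$ of at least $2^{\sigma\ell}$ inputs has $|E_i(Y)|\ge s2^m$ for some $i$.}

\begin{lemma}\label{lem:poly}
For every fixed $\theta\in(0,1/2)$ there is a polynomial-time reduction from $\Phi$ to a bipartite graph with $N$ vertices on each side, whose edge set is a union of at most $N^\theta$ complete bipartite graphs, with the following properties. If $\Phi$ is satisfiable, some independent pair has both sizes at least $N^{1-\theta}$. Otherwise, every independent pair has a side of size at most $N^\theta$.
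\end{lemma}
\begin{proof}
In Lemma~\ref{lem:const}, we may assume that each side is $\F_2^m$ with $m$ even and large. Indeed, duplicating vertices as evenly as possible changes the bounds on measures by a factor at most 2. As $2c^{3K}\le(c/2)^K$, it suffices to apply the lemma with $3K$ and to halve $c$.

A power of the expander of Gabber and Galil \cite{GG} gives a regular multigraph on $\F_2^m$ in which any two sets of measure at least $c/2$ are joined by an edge. Its degree is at most $c^{-C_0}$, for an absolute constant $C_0$. Let $\sigma=\theta/3$, take $C$ from (D), and choose $K\ge C_0C/\sigma$. Apply (D) with $s=c^K$ and with $\ell=O(m)$ such that $m\le\min(\beta,\sigma)\ell$. The number of walks $\mathbf w=(w_1,\dots,w_D)$ in the expander is at most $2^mc^{-C_0D}\le2^{2\sigma\ell}$.

On each side, the new vertices are the pairs $(y,\mathbf w)$ with $y\in\F_2^\ell$. Thus $2^\ell\le N\le2^{(1+2\sigma)\ell}$. The \emph{labels} of $(y,\mathbf w)$ are the old vertices $E_i(y)+w_i$ on the same side. Two new vertices are adjacent if they have adjacent labels. Each old edge contributes one complete bipartite graph, and there are at most $2^{2m}\le N^\theta$ old edges.

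Let $(A,B)$ be an old independent pair with both measures at least $c$, and fix $y$. Consider the walks $(w_1,\dots,w_i)$ whose first $i$ labels lie in $A$. By induction on $i$, their endpoints have measure at least $c/2$. Indeed, the vertices of $A+E_i(y)$ with no edge to the previous set of endpoints have measure less than $c/2$. So at least $2^\ell\ge N^{1-\theta}$ new vertices have all their labels in $A$. The same holds for $B$, and these two sets form an independent pair.

If $\Phi$ is unsatisfiable, consider a new independent pair. Its labels form an old independent pair. On one side, they thus have measure less than $s$. By (D), for each $\mathbf w$, this side contains $(y,\mathbf w)$ for fewer than $2^{\sigma\ell}$ values of $y$. Its size is at most $2^{3\sigma\ell}\le N^\theta$.\qed
\end{proof}

The next section turns this graph into a matrix. The bound on the number of complete bipartite graphs is what makes a deterministic choice of scales possible.

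\section{Approximability}
\label{sec:approx}

We use the following theorem of Wigderson and Zuckerman \cite{WZ}.

\smallskip
\noindent(W) \emph{For every fixed $\delta\in(0,1)$, one can build in polynomial time a graph on $N$ vertices, of maximum degree $N^{1-\delta+o(1)}$, in which any two disjoint sets of at least $N^\delta$ vertices are joined by an edge.}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish the instances of MMC with $\OPT(M)\ge n^{1-\varepsilon}$ from those with $\OPT(M)\le n^{1/2+\varepsilon}$. This holds even for square matrices of order $O_\varepsilon(\sqrt n)$.
\end{theorem}
\begin{proof}
Choose an integer $L\ge2/\varepsilon$ and put $\theta=1/L$. Take the graph of Lemma~\ref{lem:poly}, and number each side by $[N]=\{1,\dots,N\}$. We may assume that $N$ is large. Hidden constants depend only on $\varepsilon$.

\smallskip
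\emph{Levels.} For $1\le j\le L$, we build a set $X_j\subseteq[N]^2$ with two properties. As a bipartite graph, it has maximum degree at most $N^{(j+1)\theta}$. It also meets $A\times B$ whenever $|A|,|B|\ge N^{1-j\theta}$. For $j<L$, take both orientations of the edges given by (W) with $\delta=1-j\theta$, together with the pairs $(a,a)$. Take $X_L=[N]^2$.

If $(a,b)$ is an edge of our graph, its \emph{level} is the least $j$ with $(a,b)\in X_j$. If it is not an edge, its level is $L+1$. Define the constants
$$
r_{L+1}=2,\qquad r_j=6r_{j+1}^2\ \ (1\le j\le L),\qquad\Lambda=r_1^2,\qquad g_j=\Lambda/r_j^2 .
$$
They are integers. For $j\le L$, put $h_j=3\Lambda/r_j=g_{j+1}/2$. This sequence is increasing.

\smallskip
\emph{The matrix.} For each left vertex $a$ in turn, $M$ has one \emph{separator} line followed by a \emph{band} of $\Lambda$ lines. The columns are built in the same way from the right vertices.

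In the first column, put a 1 on every separator line, and on the first and last lines of every band. Fill the first line symmetrically. These at most $6N$ ones form the \emph{frame}. Because of them, each separator is alone in its group in every valid contraction.

The bands of $a$ and $b$ cross in a \emph{block}, whose lines and columns we number from $0$ to $\Lambda-1$. If $(a,b)$ has level $L+1$, the block has two ones, at $(0,0)$ and $(\Lambda/2,\Lambda/2)$. If it has level $j\le L$, its ones are at
$$
\big(g_j(r_ju+v),\ g_j(r_jv+u)\big),\qquad0\le u,v<r_j .
$$
All other entries of $M$ are 0. The blocks have two properties.
\begin{enumerate}
\item[(i)] In a block of level $j$, any two ones are at least $g_j$ lines apart and at least $g_j$ columns apart.
\item[(ii)] When a block of level $j\le L$ is cut into $r_j^2$ squares of side $\Lambda/r_j$, each square contains a 1.
\end{enumerate}
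The matrix has order $(\Lambda+1)N$, and $2N^2\le n\le\Lambda N^2+6N$.

\smallskip
\emph{The satisfiable case.} Let $(A,B)$ be an independent pair with $|A|,|B|\ge N^{1-\theta}$. Contract the band of each vertex of $A$ and of $B$ into two groups, namely its two halves. Contract nothing else.

No two ones of the frame are superposed. If $a\notin A$ or $b\notin B$, the ones of block $(a,b)$ stay on distinct lines or on distinct columns, by (i). If $(a,b)\in A\times B$, the block has level $L+1$, and its two ones become diagonal neighbors. So the contraction is valid, and
$$
\OPT(M)\ge N^{2-2\theta}=\Omega(n^{1-\theta}).
$$

\smallskip
\emph{The unsatisfiable case.} Fix a valid contraction. Ones of different blocks are never neighbors, since a separator remains between them. At most $48N$ neighbor pairs involve the frame. Call a block \emph{active} if two of its ones become neighbors. A block contributes at most $4\Lambda$ pairs, so it suffices to count the active blocks.

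For $j\le L$, let $A_j$ be the set of left vertices whose band contains a group of at least $h_j$ lines. Define $B_j$ in the same way for columns. Both sequences of sets are decreasing.

We first claim that \emph{$A_j\times B_j$ contains no pair of level at most $j$}. Suppose that it contains a pair of level $i\le j$. In the block of this pair, a rectangle with both sides at least $h_i=3\Lambda/r_i$ is contracted to one entry. This rectangle contains at least two of the squares of (ii), which contradicts validity.

Next, \emph{an active block of level $j+1$ lies in $A_j\times B_j$}. Take two of its ones that become neighbors. By (i), they span more than $g_{j+1}=2h_j$ lines, and these lines belong to at most two groups. One of these groups has at least $h_j$ lines. The same holds for columns.

We now count level by level. There are at most $|X_1|\le N^{1+2\theta}$ blocks of level 1.

Let $1\le j<L$, and let $R\times C$ be one of the complete bipartite graphs that make up the edge set. All pairs of $(A_j\cap R)\times(B_j\cap C)$ are edges. By the first claim, none of them is in $X_j$. So one side of this product has fewer than $N^{1-j\theta}$ vertices, and the product contains at most
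$$
N^{1-j\theta}\cdot N^{(j+2)\theta}=N^{1+2\theta}
$$
pairs of $X_{j+1}$. Summing over the at most $N^\theta$ choices of $R\times C$, we find at most $N^{1+3\theta}$ active blocks of level $j+1$.

Finally, $(A_L,B_L)$ is an independent pair, by the first claim. So there are at most $|A_L||B_L|\le N^{1+\theta}$ active blocks of level $L+1$. Altogether,
$$
\OPT(M)=O(N^{1+3\theta})=O(n^{1/2+3\theta/2}).
$$
Since $\theta\le\varepsilon/2$, the two bounds imply the theorem for large $N$.\qed
\end{proof}

\begin{corollary}
Unless P = NP, for no fixed $\varepsilon>0$ does MMC have a polynomial-time $n^{1/2-\varepsilon}$-approximation algorithm.
\end{corollary}
\begin{proof}
We may assume that $\varepsilon<1/2$. Theorem~\ref{thm:main}, applied with $\varepsilon/3$, gives a gap of $n^{1/2-2\varepsilon/3}$, which such an algorithm would detect.\qed
\end{proof}

\begin{remark}
Neither exponent of Theorem~\ref{thm:main} can be improved, since every instance with $n\ge2$ satisfies $\Omega(\sqrt n)\le\OPT(M)\le4n$ \cite{WP}.
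\end{remark}

\section{Conclusion}

We proved that MMC is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every fixed $\varepsilon>0$. Unless P = NP, it has no constant-factor approximation, and contracting in an arbitrary order until no contraction is possible already achieves the best exponent in the worst case.

Our result does not exclude a ratio smaller than $\sqrt n$ by a factor $n^{o(1)}$, and determining the best such factor remains open. It also says nothing about random matrices, on which the heuristics of \cite{WP} perform well in experiments.

\end{document}
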